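# Universal Coding of Exponential Families Without Regularity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract—** Csiszár and Matúš freed the theory of information projections in exponential families from regularity conditions. We show that this cannot be done for universal coding, or for estimation in reverse $I$-divergence, and we determine how much regularity is needed. There is a full, steep, two-parameter family of finite-entropy sources on a countable alphabet for which every code has infinite redundancy at some member. A $\sigma$-compact convex parameter set permits infinite redundancy of this kind if and only if it has uncountably many minimal faces. Otherwise, one code has logarithmic redundancy at every parameter.

For $d\ge2$ and sources whose canonical statistic has a finite moment of order $p\in(0,1]$, the least coefficient of $\ln n$ valid for all $d$-dimensional families is $\max\{d/2,(d-1)/(2p)\}$. This holds pointwise on the extension of the family, and in the minimax sense on compact convex parameter sets with bounded $p$th moments. Thus the classical coefficient $d/2$ survives exactly down to $p=1-1/d$. A logarithmic moment suffices for sublinear redundancy, and no moment of smaller order does.

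**Index Terms—** Convex set, exponential family, face, Kullback–Leibler divergence, maximum likelihood (ML), redundancy, reverse $I$-convergence, universal coding.

## I. INTRODUCTION

The $I$-divergence of a probability measure (PM) $P$ from a PM $Q$ is $D(P\|Q)=\int\ln(dP/dQ)\,dP$ when $P\ll Q$, and is infinite otherwise. A *code* on $\mathbb R^d$ is a sequence $W=(W_n)$, where $W_n$ is a PM on $(\mathbb R^d)^n$. Its *redundancy* at the memoryless source $P$ is
$$\rho_n(P,W)=D(P^n\|W_n).$$
On a countable alphabet this is, up to rounding, the excess of expected codeword length over entropy. A code is *universal* for a set $\mathcal S$ of PMs if $\rho_n(P,W)=o(n)$ for each $P\in\mathcal S$.

### A. Redundancy in Exponential Families

A nonzero finite Borel measure $\mu$ on $\mathbb R^d$ generates the full exponential family $\mathcal E=\{Q_\theta:\theta\in\operatorname{dom}\Lambda\}$, where
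$$\frac{dQ_\theta}{d\mu}(x)=e^{\langle\theta,x\rangle-\Lambda(\theta)},\qquad \Lambda(\theta)=\ln\int e^{\langle\theta,x\rangle}\mu(dx),$$
and $\operatorname{dom}\Lambda=\{\Lambda<\infty\}$ is the *parameter domain*.

Csiszár and Matúš [1] established Pythagorean relations and generalized ML estimates for all such families. Their natural mode of approximation is $rI$-convergence, $D(P\|R_n)\to0$. Several of their results, such as [1, Corollaries 5 and 9], assume nothing about the family but require $P$ to have a mean.

We ask whether an unknown member of an arbitrary family can be approximated in this sense from data, or compressed universally, and what becomes of the mean assumption. At interior parameters redundancy $\frac d2\ln n+O(1)$ is attainable, so the question concerns the boundary of the parameter domain.

The first answer is geometric. Faces are nonempty by convention, and a face is *minimal* if it has no proper face. The minimal faces of a compact convex set are its extreme points.

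**Theorem 1:** Let $\Xi\subseteq\mathbb R^d$ be a $\sigma$-compact convex set containing the origin.

i) Suppose $\Xi$ has at most countably many minimal faces. For every $\mu$ with $\Xi\subseteq\operatorname{dom}\Lambda$ there is a code $W$ such that $\rho_n(Q_\theta,W)=O(\ln n)$ for each $\theta\in\Xi$. If $\Xi$ has at most countably many faces altogether, the bound can be taken to be $\frac d2\ln n+O(1)$. The constants may depend on $\theta$.

ii) Suppose $\Xi$ has uncountably many minimal faces. There is a measure $\mu$ concentrated on a countable set, with $\Xi\subseteq\operatorname{dom}\Lambda$ and all $Q_\theta$, $\theta\in\Xi$, of finite entropy, and there is a PM $\sigma$ on $\Xi$, such that every code $W$ satisfies
$$\rho_n(Q_\theta,W)=\infty\ \text{ for all }n\ge1,\quad\text{for $\sigma$-almost every }\theta.\tag{1}$$
If $\Xi$ is the parameter domain of some exponential family, (1) also holds for a measure with $\operatorname{dom}\Lambda=\Xi$. For that measure, countability and finite entropy are not asserted.

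The proof is in Appendix A.

*Remark 1:* Every parameter domain is convex and contains the origin. It is $\sigma$-compact because $\Lambda$ is lower semicontinuous. Hence all full families with a given domain have universal codes if and only if that domain has at most countably many minimal faces. In particular, no one-parameter family can fail.

The second answer is in terms of moments. Put
$$\kappa(d,p)=\max\Big\{\frac d2,\ \frac{d-1}{2p}\Big\},\qquad 0<p\le1.\tag{2}$$
Every family has a code with redundancy at most $(\kappa(d,p)+o(1))\ln n$ at each member with a finite $p$th moment. For $d\ge2$, no smaller coefficient has this property.

### B. Structure of the Paper

Section II fixes notation. Section III contains the main tool for the upper bounds, a covering lemma for likelihood functions on the boundary of a convex set. Section IV proves the pointwise and minimax bounds with coefficient (2). Section V constructs families that attain them.

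Section VI treats estimation. A mean suffices for $rI$-consistent estimates inside the family, and moments of all orders below one do not. For unrestricted estimates, the threshold is a logarithmic moment. Section VII gives three examples. Appendix B states the results quoted from elsewhere.

### C. Previous Results

Universality in the above sense goes back to Davisson [5]. The term $\frac d2\ln n$ for smooth families is due to Rissanen [6] and Clarke and Barron [7], [8], whose results concern interior parameters. Grünwald and Harremoës [9] studied finiteness of minimax redundancy and regret, mainly for one-dimensional exponential families. Closures and generalized ML estimates without regularity conditions were developed further in [3], [4].

On countable alphabets, Kieffer [10] tied universal codability to the existence of one PM from which every source has finite divergence; see also [11]. Györfi, Páli, and van der Meulen [12] showed that the class of all finite-entropy sources has no universal code. The closest construction to ours is the nonparametric class in [13], where a source selects one letter from each dyadic block. The counting argument in Appendix A is of that kind. What is new is its realization inside an exponential family, and the exact condition under which this is possible. We know of no earlier form of Theorem 1 or of the coefficient (2).

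Several other ideas are borrowed. Lemma 3 combines Dudley's method for approximating convex bodies [14] with Minty's parametrization of monotone sets [15]. Coding by means of nets follows Yang and Barron [16]. The almost-everywhere form of the lower bounds follows [6] and [17]. Lemma 5 is a standard envelope argument from Choquet theory.

## II. FACES, EXTENSIONS, AND MIXTURE CODES

We use the following facts about a convex set [18, Sec. 18]. Each point lies in the relative interior $\operatorname{ri}G$ of exactly one face $G$. Faces of faces, and nonempty intersections of faces, are faces. A proper face has smaller dimension, and faces of a compact convex set are compact. Consequently, every face contains a minimal face, and distinct minimal faces are disjoint.

The *extension* $\operatorname{ext}(\mathcal E)$ of [1] is the union of the full families generated by the restrictions of $\mu$ to the closures of the faces of its convex core. We need only that it contains $\mathcal E$ and is a union of at most countably many exponential families; see Appendix B.

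The log-likelihood function of a sample with mean $a$ is $\ell_a(\theta)=\langle\theta,a\rangle-\Lambda(\theta)$. For $X_1,X_2,\dots$ independent with law $P$, write
$$L_n(P)=E\ln\big(n+2+|X_1+\dots+X_n|\big).$$
Subadditivity of $r\mapsto r^p$ and Jensen's inequality give
$$L_n(P)\le\frac1p\ln n+\frac1p\ln\big(3+E|X_1|^p\big),\qquad 0<p\le1.\tag{3}$$

A *mixture code* has the form $W_n=\int R^n\,w(dR)$, with a prior $w$ that does not depend on $n$. Its redundancy is nondecreasing in $n$. If $W=\sum_jc_jW^{(j)}$ is a convex combination of codes, then
$$\rho_n(P,W)\le\rho_n(P,W^{(j)})-\ln c_j.\tag{4}$$
Thus countably many codes can be merged at a constant cost for each. By (4) and convexity of divergence, a mixture code satisfies
$$\rho_n(P,W)\le-\ln w(B)+n\sup_{R\in B}D(P\|R)\tag{5}$$
for every measurable set $B$ of PMs. The letters $C,c$ denote positive constants that may change from line to line.

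## III. AUXILIARY RESULTS

The first lemma explains why faces of the parameter set matter. A related finiteness criterion is [3, Lemma 5].

**Lemma 1:** For a PM $P$ and a convex set $\Xi\subseteq\operatorname{dom}\Lambda$, the set $\{\theta\in\Xi:D(P\|Q_\theta)<\infty\}$ is empty or is a face of $\Xi$.

*Proof:* For $\xi=t\theta+(1-t)\tau$ with $0<t<1$, identity (3) of [1] reads
$$tD(P\|Q_\theta)+(1-t)D(P\|Q_\tau)=D(P\|Q_\xi)+t\Lambda(\theta)+(1-t)\Lambda(\tau)-\Lambda(\xi).$$
So $\xi$ belongs to the set exactly when both $\theta$ and $\tau$ do. □

*Remark 2:* In the situation of Theorem 1 i), choose a point $\tau$ in each minimal face, and let $R$ be a mixture of the PMs $Q_\tau$ with positive weights. By Lemma 1, $D(P\|R)<\infty$ for every $P$ in the $rI$-closure of $\{Q_\theta:\theta\in\Xi\}$. Hence that closure has a universal code, by result d) of Appendix B.

The next lemma is classical.

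**Lemma 2:** If $G\subseteq\operatorname{dom}\Lambda$ is convex of dimension $m$, some mixture code has $\rho_n(Q_\theta,W)\le\frac m2\ln n+O(1)$ for each $\theta\in\operatorname{ri}G$.

*Proof:* Take a prior with a positive continuous density with respect to $m$-dimensional Lebesgue measure on $G$. The restriction of $\Lambda$ to $\operatorname{ri}G$ is smooth. For small $v$ parallel to $G$, the divergence $D(Q_\theta\|Q_{\theta+v})$ is the remainder in its first-order Taylor expansion, so it is at most $C|v|^2$. Apply (5) to the ball $|v|\le n^{-1/2}$. □

On the boundary, $\Lambda$ need not be continuous, and all divergences between distinct members may be infinite. We therefore approximate likelihood functions instead of PMs.

In Lemmas 3 and 4, $\Xi\subseteq\mathbb R^d$ is convex, $M\ge1$, and
$$T=\{\theta\in\operatorname{bd}\Xi:\ |\theta|\le M,\ \Lambda(\theta)<\infty\}$$
is assumed nonempty. Here $\operatorname{bd}$ denotes the topological boundary in $\mathbb R^d$.

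**Lemma 3:** For $A,N\ge1$ there is a set $V\subseteq T$ of at most $C_d(NMA)^{(d-1)/2}$ points such that
$$\max_V\ell_a\ge\max_T\ell_a-\frac1N,\qquad |a|\le A.$$

*Proof:* For each $a$ with $|a|\le A$, upper semicontinuity provides a maximizer $\theta_a$ of $\ell_a$ on $T$. Since $\theta_a$ is a boundary point, there is a unit vector $\nu_a$ with $\langle\theta-\theta_a,\nu_a\rangle\le0$ on the closure of $\Xi$. For $b=a+t\nu_a$ with $t\ge0$, it follows that
$$0\le\ell_a(\theta_a)-\ell_a(\theta)\le\ell_b(\theta_a)-\ell_b(\theta),\qquad\theta\in T.\tag{6}$$
Choose $t$ so that the resulting point $b=b_a$ makes
$$z_a=\theta_a/M+b_a/A$$
a vector of length 2. This is possible because the length is at most 2 when $t=0$.

Applying (6) at two points $a$ and $a'$ gives
$$\begin{aligned}\ell_a(\theta_a)-\ell_a(\theta_{a'})&\le\big[\ell_{b_a}(\theta_a)-\ell_{b_a}(\theta_{a'})\big]+\big[\ell_{b_{a'}}(\theta_{a'})-\ell_{b_{a'}}(\theta_a)\big]\\&=\langle\theta_a-\theta_{a'},\,b_a-b_{a'}\rangle\ \le\ \frac{MA}4\,|z_a-z_{a'}|^2.\end{aligned}$$
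The last step uses $4\langle u,v\rangle\le|u+v|^2$.

Take a maximal $\varepsilon$-separated subset of $\{z_a:|a|\le A\}$, with $\varepsilon=2(NMA)^{-1/2}$. It lies on a sphere of radius 2, so it has at most $C_d(NMA)^{(d-1)/2}$ points. Let $V$ contain one corresponding parameter $\theta_{a'}$ for each of them. □

**Lemma 4:** There is a mixture code $W$ such that, for every PM $P$, every $\theta\in T$, and every $n$,
$$\rho_n(P,W)\le nD(P\|Q_\theta)+\frac{d-1}2L_n(P)+4\ln L_n(P)+C.$$
The constant depends only on $d$ and $M$.

*Proof:* For integers $i,j\ge0$, let $V_{ij}$ be the set of Lemma 3 with $N=2^i$ and $A=2^j$. Spread prior mass $[(i+1)(i+2)(j+1)(j+2)]^{-1}$ uniformly over $V_{ij}$.

Given a sample of size $n$ with mean $a$, put $u=n+2+n|a|$. Choose the least $i,j\ge0$ with $n\le2^i$ and $|a|\le2^j$, so that $2^{i+j}\le4u$. Some $v\in V_{ij}$ satisfies $n\ell_a(v)\ge n\ell_a(\theta)-1$. Retaining only its term in the mixture yields
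$$\ln\frac{dQ_\theta^n}{dW_n}\le\frac{d-1}2\ln u+4\ln\ln u+C.$$
We may assume that $D(P\|Q_\theta)$ and $L_n(P)$ are finite. Add $\ln(dP^n/dQ_\theta^n)$, integrate with respect to $P^n$, and apply Jensen's inequality to the term $\ln\ln u$. □

## IV. REDUNDANCY UNDER MOMENT CONDITIONS

The code in the next theorem depends only on the family. It needs no knowledge of the tails of the source.

**Theorem 2:** For every exponential family $\mathcal E$ on $\mathbb R^d$ there is a mixture code $W$ such that each $P\in\operatorname{ext}(\mathcal E)$ satisfies
$$\rho_n(P,W)\le\max\Big\{\frac d2\ln n,\ \frac{d-1}2L_n(P)+4\ln L_n(P)\Big\}+O(1),\tag{7}$$
with a constant depending on $P$. In particular:

i) If $\int\ln(1+|x|)\,dP<\infty$, then $\rho_n(P,W)=o(n)$.

ii) If $\int|x|^p\,dP<\infty$ with $0<p\le1$, then $\rho_n(P,W)\le\kappa(d,p)\ln n+O(\ln\ln n)$. For $p>1-1/d$ the bound is $\frac d2\ln n+O(1)$.

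*Proof:* The extension is a countable union of exponential families, so by (4) it suffices to treat one of them. Let $\Xi$ be its parameter domain. Lemma 2 handles the interior of $\Xi$. Every other parameter lies in the set $T$ for some integer $M$, and there Lemma 4 applies with $P=Q_\theta$. Merging these codes proves (7).

For i), put $Y_i=\ln(1+|X_i|)$. For every $K>0$,
$$L_n(P)\le\ln(3n)+E\max_{i\le n}Y_i\le\ln(3n)+K+nE(Y_1-K)_+.$$
Hence $L_n(P)=o(n)$. Assertion ii) follows from (3) and (7). □

The same coefficient is attainable uniformly. This requires control of the parameters close to the boundary as well.

**Theorem 3:** Let $\Xi\subseteq\operatorname{dom}\Lambda$ be compact and convex, and suppose $\sup_{\theta\in\Xi}\int|x|^p\,dQ_\theta<\infty$, where $0<p\le1$. Then some code $W$ satisfies
$$\sup_{\theta\in\Xi}\rho_n(Q_\theta,W)\le\kappa(d,p)\ln n+O(\ln\ln n).$$

*Proof:* If $\Xi$ has empty interior, use Lemma 4 and (3). Otherwise, after replacing $\mu$ by a member of the family, we may assume that $\Xi$ contains a ball of radius $r$ about the origin.

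The moment bound gives a radius $R$ with $Q_\theta\{|x|\le R\}\ge1/2$ on $\Xi$. Hence $e^{\Lambda(\theta)}\le2\mu(\mathbb R^d)e^{R|\theta|}$. Being also lower semicontinuous, $\Lambda$ is bounded on $\Xi$.

Let $\theta\in(1-t)\Xi$ with $0<t\le1$. The points $\theta\pm tre_l$, where $e_l$ are the coordinate vectors, belong to $\Xi$. Summing the moment bounds at these $2d$ points gives $\int|x|^pe^{tr|x|/\sqrt d}\,dQ_\theta\le C$. Therefore
$$\int|x|^m\,dQ_\theta\le Ct^{p-m},\qquad m=1,2.\tag{8}$$

Fix $n$ and set $t_i=(i^2/n)^{1/p}$. For $0\le i\le\sqrt n$, let $W^{(i)}$ be the code of Lemma 4 for the convex set $(1-t_i)\Xi$, with a common $M\ge\max_\Xi|\theta|$.

Write a given $\theta\in\Xi$ as $(1-t)\tau$, with $\tau\in\operatorname{bd}\Xi$ and $t_i\le t<t_{i+1}$, and put $\theta'=(1-t_i)\tau$. The function $\varphi(u)=\Lambda((1-u)\tau)$ is continuous on $[0,1]$. For $u>0$ its second derivative is a variance, which is at most $Cu^{p-2}$ by (8). Thus
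$$D(Q_\theta\|Q_{\theta'})=\int_{t_i}^t(u-t_i)\varphi''(u)\,du\le\frac Cn.\tag{9}$$
Indeed, for $i=0$ the integral is at most $Ct_1^p$. For $i\ge1$ it is at most $Ct_i^{p-2}(t_{i+1}-t_i)^2\le Ct_i^p/i^2$.

Next,
$$L_n(Q_\theta)\le\frac1p\ln n-2\Big(\frac1p-1\Big)\ln(i+1)+C.\tag{10}$$
For $i=0$ this is (3). For $i\ge1$, Jensen's inequality and (8) give $L_n(Q_\theta)\le\ln(Cnt_i^{p-1})$, which implies (10).

Put $\beta=(d-1)(1/p-1)$. Lemma 4, (9), and (10) yield, uniformly in $\theta$,
$$\rho_n(Q_\theta,W^{(i)})\le\frac{d-1}{2p}\ln n-\beta\ln(i+1)+O(\ln\ln n).$$
Let $W_n$ be the mixture of the $W_n^{(i)}$ with weights proportional to $(i+1)^{-\beta}$. By (4),
$$\sup_{\theta\in\Xi}\rho_n(Q_\theta,W)\le\frac{d-1}{2p}\ln n+\ln\sum_{0\le i\le\sqrt n}(i+1)^{-\beta}+O(\ln\ln n).$$
If $p\le1-1/d$, then $\beta\ge1$ and the sum is $O(\ln n)$. Otherwise the sum is $O(n^{(1-\beta)/2})$, and $\frac{d-1}{2p}+\frac{1-\beta}2=\frac d2$. □

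## V. LOWER BOUNDS

Let $d\ge2$ and $0<\lambda\le1$; values $\lambda<1$ are needed only in Example 2. Let $\pi=(\pi_k)_{k\ge1}$ be a probability vector with
$$\sum_k\pi_k^{3/4}<\infty,\qquad\limsup_{k\to\infty}4^{-k}\ln\pi_k=0.\tag{11}$$
Choose a maximal $2^{-k}$-separated subset $U_k$ of the unit sphere, and put $A_k=\lambda4^kU_k$. The *ball family* is the full family generated by the discrete measure
$$\mu(\{x\})=\pi_ke^{-|x|},\qquad x\in A_k,\ k\ge1.$$
In Sections V–VII, $\sigma$ denotes the uniform PM on the unit sphere.

**Theorem 4:** The ball family has the following properties.

i) Its parameter domain is the closed unit ball, and its convex support is $\mathbb R^d$. The map $\theta\mapsto Q_\theta$ is continuous in variation, and the entropies are bounded. Moreover, $Q_\theta(A_k)\le C\pi_k$ for $|\theta|\le1$, and $Q_\theta(A_k)\ge c\pi_k$ for $|\theta|=1$.

ii) For every code $W$ there are functions $Z_n\ge0$ with $\int Z_n\,d\sigma\le1$ such that
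$$\rho_n(Q_\theta,W)\ge\frac{d-1}2\,E_\theta\ln\max_{i\le n}|X_i|-\ln Z_n(\theta)-C\tag{12}$$
whenever $|\theta|=1$ and $Z_n(\theta)<\infty$. The constant does not depend on $W$, $n$, or $\theta$.

*Proof:* i) Put $y_\theta(x)=|x|-\langle\theta,x\rangle$. For $|\theta|=1$ and $x=\lambda4^ku\in A_k$,
$$y_\theta(x)=\tfrac12\lambda4^k|\theta-u|^2.$$
At most $(2j+1)^d$ points of $U_k$ lie within distance $j2^{-k}$ of $\theta$, and at least one lies within $2^{-k}$. Hence
$$\sum_{x\in A_k}e^{-y_\theta(x)/2}\le C,\qquad\min_{x\in A_k}y_\theta(x)\le\tfrac12.\tag{13}$$
The first bound extends to $|\theta|\le1$ by convexity in $\theta$, and $y_\theta\ge0$ there.

Since $\mu(\{x\})e^{\langle\theta,x\rangle}=\pi_ke^{-y_\theta(x)}$, the series defining $e^{\Lambda(\theta)}$ converges uniformly on the ball. This gives finiteness of $\mu$, the continuity assertion, and, with (13), the bounds on $Q_\theta(A_k)$. By (11) and (13), $\sum_xQ_\theta(\{x\})^{3/4}$ is bounded, so the entropies are bounded.

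If $|\theta|=s>1$, the second part of (13) gives a point of $A_k$ that contributes at least $\pi_k\exp((s-1)\lambda4^k-s/2)$ to the series. By (11), $\Lambda(\theta)=\infty$. The same part of (13) shows that the support is unbounded in every direction, so the convex support is $\mathbb R^d$.

ii) Define $g_\theta(x)=|x|^{(d-1)/2}e^{-y_\theta(x)}$ on $\mathbb R^d$. Integrating over the angle $\phi$ between $\theta$ and $x$, and using $1-\cos\phi\ge\phi^2/5$, we obtain for $x\ne0$
$$\int g_\theta(x)\,\sigma(d\theta)\le C|x|^{(d-1)/2}\int_0^\infty e^{-|x|\phi^2/5}\phi^{d-2}\,d\phi=C_0.$$
Here $C_0$ does not depend on $x$, and the bound is trivial at $x=0$.

For a sample of size $n$, let $x^*$ be its first entry of largest norm. Put $Z_n(\theta)=C_0^{-1}\int g_\theta(x^*)\,dW_n$. Then $\int Z_n\,d\sigma\le1$.

Under $Q_\theta^n$, conditionally on the norms of all entries, $X^*$ has law $Q_\theta(\cdot\,|A_k)$ for the appropriate $k$. By (13) and $ye^{-y}\le e^{-y/2}$,
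$$E_\theta\,y_\theta(X^*)\le C,\qquad|\theta|=1.\tag{14}$$
The variational inequality for divergence gives
$$\rho_n(Q_\theta,W)\ge E_\theta\ln g_\theta(X^*)-\ln\int g_\theta(x^*)\,dW_n.$$
Together with (14), this is (12). □

**Corollary 1:** Consider ball families in dimension $d\ge2$.

i) If $\sum_kk\pi_k=\infty$, then (1) holds for every code. Given any function $\psi\ge0$ with $\psi(r)=o(\ln r)$ as $r\to\infty$, such a $\pi$ can be chosen with $\sup_\theta\int\psi(|x|)\,dQ_\theta<\infty$.

ii) Let $0<p\le1$ and let $\pi_k$ be proportional to $k^{-2}4^{-pk}$. Then the $p$th moments are bounded, and every code satisfies
$$\sup_\theta\rho_n(Q_\theta,W)\ge\frac{d-1}{2p}\ln n-O(\ln\ln n).$$
For $\sigma$-almost every fixed $\theta$, the same lower bound holds along $n=2^j$. For a mixture code it holds along all $n$.

*Proof:* i) The expectation in (12) is infinite, while all $Z_n(\theta)$ are finite for almost every $\theta$. For the second assertion, choose increasing integers $k_j\ge2^j$ with $\psi(\lambda4^{k_j})\le2^{-j}k_j$. Take $\pi_{k_j}$ proportional to $1/k_j$, and $\pi_k=0$ for all other $k$. Then (11) holds, $\sum k\pi_k=\infty$, and $\sum\pi_k\psi(\lambda4^k)<\infty$.

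ii) The moment bound follows from Theorem 4 i). For large $n$, let $k$ be the largest integer with $4^{pk}\le n/\ln^4n$. Then $n\pi_k\ge c\ln^2n$. For $|\theta|=1$, the sample therefore misses $A_k$ with probability at most $e^{-c\ln^2n}$. Hence, uniformly on the sphere,
$$E_\theta\ln\max_{i\le n}|X_i|\ge\frac1p\ln n-O(\ln\ln n).$$
Some $\theta$ has $Z_n(\theta)\le1$, which proves the minimax bound. By Markov's inequality and the Borel–Cantelli lemma, $Z_{2^j}(\theta)\le j^2$ eventually, for almost every $\theta$. For mixture codes, monotonicity in $n$ covers the remaining sample sizes. □

*Remark 3:* The coefficient $d/2$ is already unavoidable for multinomial families; see result c) of Appendix B. With Corollary 1, this shows that for $d\ge2$ the number $\kappa(d,p)$ cannot be lowered in Theorem 2 or in Theorem 3. The logarithm in Theorem 2 i) cannot be replaced by a function of smaller order.

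## VI. ML AND OTHER ESTIMATES

An *estimator* assigns a PM $\hat P_n$, measurably and without randomization, to each sample of size $n$. Part iii) below is a standard consistency statement (compare [19]), included for contrast with iv).

**Corollary 2:**

i) Every exponential family has an estimator with $E\,D(P\|\hat P_n)\to0$ for all $P\in\operatorname{ext}(\mathcal E)$ such that $\int\ln(1+|x|)\,dP<\infty$.

ii) In the families of Corollary 1 i), for every estimator and $\sigma$-almost every $\theta$, $D(Q_\theta\|\hat P_n)=\infty$ almost surely for all $n$.

iii) If $P\in\mathcal E$ has a mean, then almost surely the ML estimate eventually exists and $rI$-converges to $P$.

iv) In the ball family with $\pi_k=3\cdot4^{-k}$, the moments of each order $p\in(0,1)$ are bounded. Yet every estimator with values in $\operatorname{ext}(\mathcal E)$ has $D(Q_\theta\|\hat P_n)=\infty$ almost surely for all $n$, for all but countably many unit vectors $\theta$.

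*Proof:* i) Let $\hat P_n$ be the average of the predictive distributions of the code in Theorem 2 after $0,1,\dots,n$ observations. Convexity and the chain rule give $E\,D(P\|\hat P_n)\le\rho_{n+1}(P,W)/(n+1)$.

ii) On samples from a countable alphabet, an estimator takes only countably many values. Apply (1), with $n=1$, to each of them.

iii) Let $P=Q_\theta$ have mean $m$. Then $m$ lies in the relative interior of the convex support, and almost surely the sample means $a_n\to m$ eventually do too. By [1, Lemma 4], a maximizer $\theta_n$ of $\ell_{a_n}$ then exists. Take it parallel to the affine hull of the support.

This $\theta_n$ is a subgradient at $a_n$ of the conjugate function $\Lambda^*$, which is finite in a relative neighborhood of $m$. Thus $\theta_n$ is bounded, and
$$D(P\|Q_{\theta_n})=\ell_m(\theta)-\ell_m(\theta_n)\le\langle\theta-\theta_n,m-a_n\rangle\to0.$$

iv) The moment bounds follow from Theorem 4 i). For $|\theta|=1$ we have $E_\theta|X_1|=\infty$, so (14) gives $E_\theta\langle\theta,X_1\rangle=\infty$. Hence $D(Q_\theta\|Q_0)=\infty$.

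By Lemma 1, the set of $\tau$ with $D(Q_\theta\|Q_\tau)<\infty$ is then a proper face of the ball, so it equals $\{\theta\}$. Since the convex support is $\mathbb R^d$, we have $\operatorname{ext}(\mathcal E)=\mathcal E$. The estimator takes only countably many values in this family, and the assertion follows. □

## VII. EXAMPLES

*Example 1:* Take the ball family with $d=2$, $\lambda=1$, and $\pi_k=1/(k(k+1))$. It is compact in variation and equals its extension. It is steep, because no boundary member has a mean. By [1, Lemma 4 and Corollary 8], every sample has an ML estimate, and every member has a true $I$-projection to each linear family with a prescribed mean.

Thus this family needs neither generalized $I$-projections nor generalized ML estimates. Its entropies are bounded as well. Nevertheless, by Corollaries 1 and 2, it has no universal code and no $rI$-consistent estimator.

*Example 2:* The constant in the bound $O(\ln n)$ of Theorem 1 i) cannot in general be made independent of the parameter. Let
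$$\Xi=\{(\theta,\lambda)\in\mathbb R^2\times\mathbb R:\ |\theta|\le\lambda<1\}.$$
Its only minimal face is the apex. With $U_k$ on the unit circle, let $\mu$ give mass $k^{-2}2^{-k}$ to each point $(4^ku,\ k\ln2-4^k)$, $u\in U_k$. This measure is finite.

At the parameter $(\lambda v,\lambda)$, with $|v|=1$ and $0<\lambda<1$, such a point has unnormalized weight
$$k^{-2}\,2^{-(1-\lambda)k}\exp\big(\lambda4^k(\langle v,u\rangle-1)\big).$$
Under the map $x\mapsto\lambda(x_1,x_2)$, this PM becomes the member $Q_v$ of the family in Corollary 1 ii), with $d=2$ and $p=(1-\lambda)/2$. By convexity, $\Xi\subseteq\operatorname{dom}\Lambda$. By data processing, for every code and every $\lambda\in(0,1)$, some parameter in $\Xi$ has
$$\limsup_{n\to\infty}\frac{\rho_n}{\ln n}\ge\frac1{1-\lambda}.$$

*Example 3:* An open parameter domain does not guarantee a universal code for the extension. Place the measure of Example 1 on the plane $x_3=0$ in $\mathbb R^3$. Add the measure with density $\exp(-\sqrt{x_1^2+x_2^2})$ on the plane $x_3=-1$. The parameter domain is the product of the open unit disc with $\mathbb R$.

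Letting $\theta_3\to+\infty$ produces, as limits in variation, all interior members of the family of Example 1. By Theorem 4 i), the variation closure contains its boundary members too. So neither the variation closure nor the extension has a universal code. The $rI$-closure does have one, by Remark 2.

## APPENDIX A

*Proof of Theorem 1 i):* If there are at most countably many faces, apply Lemma 2 to each and merge the codes.

Now assume only that the minimal faces are countable, and choose a point in each. Any $\theta\in\Xi$ lies in $\operatorname{ri}G$ for some face $G$, and $G$ contains a chosen point $\tau$. Then $\theta+\delta(\theta-\tau)\in\Xi$ for some $\delta>0$. Consequently $q=dQ_\theta/dQ_\tau$ has a finite moment of order $1+\delta$ under $Q_\tau$, and
$$\int q^{1+1/j}\,dQ_\tau\le j\tag{15}$$
for a sufficiently large integer $j$. There are countably many pairs $(\tau,j)$. By (4), it suffices to treat the class $\mathcal C$ of members satisfying (15) for one fixed pair. All integrals below are with respect to $Q_\tau$.

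For $0<\eta<1/2$, put $b=(j/\eta)^j$. Then $\int(q-b)_+\le\eta$ on $\mathcal C$. The functions $\min(q,b)/b$ are compositions of affine functions with one nondecreasing function. By result b) of Appendix B, a maximal $(\eta/b)$-separated set of them in $L^1(Q_\tau)$ has at most $\eta^{-C}$ elements. Thus there are at most $\eta^{-C}$ densities $q'$ from $\mathcal C$ such that each $q$ satisfies $\int|q-q'|\le3\eta$ for one of them.

Let $R$ have density $r=(1-\eta)q'+\eta$. Then $\int(q-r)_+\le3\eta$, and where $q>r$,
$$q\ln\frac qr\le(q-r)\Big(1+\ln\frac qr\Big)\le(q-r)\Big(1+\ln\frac q\eta\Big).$$
Splitting the integral at $q=1/\eta$ and using (15), we obtain
$$D(Q_\theta\|R)\le3\eta\Big(1+2\ln\frac1\eta\Big)+\int_{q>1/\eta}q\,(1+2\ln q)\le C\eta^{1/(2j)}.$$

Hence, for each $i\ge1$, there is a set of at most $2^{Ci}$ PMs such that every member of $\mathcal C$ has divergence at most $2^{-i}$ from one of them. Spread prior mass $2^{-i}$ uniformly over that set. For $n\ge2$, inequality (5) with $i=\lceil\log_2n\rceil$ gives redundancy $O(\ln n)$. □

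The construction for part ii) uses the following lemma.

**Lemma 5:** Let $F_1,\dots,F_N$ be pairwise disjoint faces of a compact convex set $K$, and let $y_i\in F_i$. There are affine functions $f_i$ with
$$f_i(y_i)>-1,\qquad\sum_ie^{3f_i/4}<2\ \text{ on }K.$$
Their gradients can be chosen distinct and outside any prescribed finite set.

*Proof:* The faces are compact, so their mutual distances exceed some $2\varepsilon>0$. Put $g_i=-L\operatorname{dist}(\cdot,F_i)$, where $Ne^{-3L\varepsilon/4}<1$. A point is within $\varepsilon$ of at most one face, so $\sum_ie^{3g_i/4}<2$.

The convex hull of the graph of $g_i$ over $K$ is compact. Its lower boundary is the graph of a closed convex function $h_i\le g_i$ on $K$. A representation of $y_i$ as a convex combination of points of $K$, with positive weights, uses only points of $F_i$. Therefore $h_i(y_i)=0$.

A closed convex function is the supremum of its affine minorants [18, Theorem 12.1]. Thus some affine $f_i$ satisfies $f_i\le g_i$ on $K$ and $f_i(y_i)>-1$. The two strict inequalities of the lemma persist under small changes of the gradients. □

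*Proof of Theorem 1 ii):* Write $\Xi$ as an increasing union of compact convex sets $K_k$. Choose one point from each minimal face. After discarding initial sets $K_k$, we may assume that uncountably many chosen points lie in $K_1$. Let $Y$ consist of those among them that are condensation points of this uncountable set. Only countably many points are omitted, so $Y$ is nonempty and has no isolated points.

For binary words $s$ of length $k\ge1$, we construct closed balls $B_s$ and affine functions $f_s(\theta)=\langle\theta,x_s\rangle+c_s$ with the following properties.

1. Each $B_s$ is centered in $Y$ and has positive radius at most $2^{-k}$.
2. Balls of the same level are disjoint, and $B_{s0},B_{s1}\subseteq B_s$.
3. $f_s>-1$ on $B_s$, and $\sum_{|s|=k}e^{3f_s/4}<2$ on $K_k$.
4. All the vectors $x_s$ are distinct.

Start with any ball centered in $Y$ as level zero. Given level $k-1$, select two points of $Y$ in the interior of each of its balls. The selected points lie in distinct minimal faces of $\Xi$. These meet $K_k$ in pairwise disjoint faces of $K_k$. Apply Lemma 5, and then take sufficiently small balls about the selected points.

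Define $\mu(\{x_s\})=|s|^{-2}e^{c_s}$. Each $\theta\in\Xi$ belongs to $K_k$ for all large $k$, so
$$\sum_s\big(\mu(\{x_s\})\,e^{\langle\theta,x_s\rangle}\big)^{3/4}=\sum_kk^{-3/2}\sum_{|s|=k}e^{3f_s(\theta)/4}<\infty.$$
It follows that $\mu$ is finite, that $\Xi\subseteq\operatorname{dom}\Lambda$, and that each $Q_\theta$ with $\theta\in\Xi$ has finite entropy.

An infinite binary sequence $\omega$, with initial words $\omega|k$, determines a point $\theta(\omega)\in\bigcap_kB_{\omega|k}$. This point lies in $K_1$, and the map $\omega\mapsto\theta(\omega)$ is continuous and injective. Let $\sigma$ be the image of fair coin tossing. For $\theta=\theta(\omega)$,
$$Q_\theta(\{x_{\omega|k}\})\ge e^{-1-\Lambda(\theta)}\,k^{-2}.\tag{16}$$

Now let $R$ be any PM on $\mathbb R^d$. The average of $R(\{x_{\omega|k}\})$ over $\omega$ is at most $2^{-k}$. Hence, for almost every $\omega$, $R(\{x_{\omega|k}\})\le2^{-k/2}$ for all large $k$. If $Q_\theta\ll R$, then by (16) the atom $x_{\omega|k}$ contributes at least $c/k$ to $\int\ln^+(dQ_\theta/dR)\,dQ_\theta$ for all large $k$. The negative part of the logarithm is always integrable, so $D(Q_\theta\|R)=\infty$.

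Apply this to the first marginal of each $W_n$. Data processing then gives (1).

Finally, suppose $\Xi$ is the parameter domain of a measure $\mu_0$. Then $\mu+\mu_0$ has parameter domain exactly $\Xi$. Its family still satisfies (16), with its own $\Lambda$, and hence (1). □

## APPENDIX B

The following published results are used above, in addition to those cited at the point of use.

a) The convex core of a finite measure has at most countably many faces [2, Theorem 1]. Hence $\operatorname{ext}(\mathcal E)$ is a countable union of exponential families. It equals $\mathcal E$ when no nontrivial supporting hyperplane of the convex support has positive measure [1, Remark 3]. It is closed in variation [3, Corollary 3].

b) A class of $[0,1]$-valued functions of pseudodimension at most $v$ has no $\varepsilon$-separated subset in $L^1(Q)$ with more than $e(v+1)(2e/\varepsilon)^v$ elements, for any PM $Q$ and $0<\varepsilon\le1$ [20]. Compositions of affine functions on $\mathbb R^d$ with a fixed nondecreasing function form a class of pseudodimension at most $d+1$ [21].

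c) For the family of strictly positive PMs on $d+1$ letters, every code has $\limsup_n\rho_n(P,W)/\ln n\ge d/2$ at Lebesgue-almost every $P$ [6].

d) For every PM $R$ on $\mathbb R^d$ there is an estimator with $E\,D(P\|\hat P_n)$ finite and tending to zero whenever $D(P\|R)<\infty$ [11]. Used sequentially, it defines a universal code for these $P$.
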